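# A Keyless Data-Rate Theorem for Networked Control under Eavesdropping and Packet Replacement over I.I.D. Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits per packet an unstable linear Gaussian plant needs when an eavesdropper can also forge sensor packets. Losses are i.i.d. and acknowledgements are reliable. The adversary overhears all acknowledgements and control inputs, and some sensor packets. After a passive period it may replace packets at will, but it cannot alter the losses. We require that, in the limit of a long passive period, the probability of the state exceeding a level $\xi$ without an earlier alarm be $O(\xi^{-\eta})$. We give a closed-form threshold on the packet size for this requirement. Above it, a scheme with unbounded memory succeeds with no pre-shared key, no watermark and no false alarms. Below it, every scheme with false-alarm probability less than one fails, whatever its encoder, controller, watermark, detector and finite key. The case of equality is not settled. The threshold is the larger of two terms, one caused by bursts of losses and the other by the need to renew a secret from packets that the eavesdropper misses. Consequently, a constant transmission energy must lie in a bounded window. Too little energy loses stability, and too much loses attack detectability.

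## I. INTRODUCTION

A wireless networked control system (NCS) is exposed to adversaries who listen and to adversaries who inject false data. Mohammadi, Dey and Naha [1] recently proposed a joint defence that needs no cryptographic key. An observation code exploits *critical events*, in which the controller receives a packet that the eavesdropper misses. A physical watermark and a CUSUM test detect replaced packets. In their operating range, lower transmission energy favours confidentiality and higher energy favours detection. Their stated motivation is to find the achievable performance of joint defences and the role of the design parameters.

The analysis in [1] concerns one scheme and two separate adversaries. The eavesdropper hears the watermarked input and applies the legitimate decoder. The attacker sends an autonomous Gaussian process and uses nothing that was overheard. If the two cooperate, the forger can drive a simulated plant with the true input, and the watermark no longer exposes it. It is then unclear whether a keyless defence exists, and what it would cost. We answer both questions, over all schemes, for packets of finitely many bits.

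### A. Related Work

**State Privacy.** Critical events underlie the state-secrecy codes of Tsiamis, Gatsis and Pappas [2]. Wiese et al. [3] relate secure estimation to a zero-error secrecy capacity. The adversary in both works is passive.

**Data Deception Attacks.** Physical watermarking [4]–[6] relies on an excitation that the attacker does not know. Authentication with pre-shared keys has been used intermittently [7] and in the least significant bits of the measurements [8]. Wolleswinkel and Ferrari [8] bound the probability that a forger survives a given number of steps and quantify the control loss of their scheme. They do not give a lower bound over all schemes.

**Data-Rate Theorems.** Without attacks, stabilisation requires the sum of the logarithms of the unstable eigenvalue moduli per step [9]. Over unreliable channels, rare bad periods also matter [10]. Minero et al. [11] give necessary conditions and sufficient conditions for random rates, which agree for scalar plants. We build on their volume argument. Our scheduler serves the longest queue first, a standard way to control large deviations; see [12] for a related rule.

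**Authentication and Secret Keys.** Bounds on forgery in terms of mutual information are due to Simmons [13] and Maurer [14], and authentication by universal hashing to Wegman and Carter [15]. Channel noise can create keys [16] and protect authentication keys [17]. Keyed authentication of streams is studied in [18]. The closest work is that of Czap et al. [19], who find the secret-message capacity of an erasure wiretap channel with acknowledgements. We use their idea of balancing generated and consumed key, and their capacity appears in our threshold. Their model has no plant, no forged packets and no deadlines. It also has no public control input, which must leak information in order to stabilise the plant.

### B. Our Contributions

The following results hold for the model of Section II and the criterion of Definition 1.

1. We find the threshold packet size for secure stabilisation, up to the case of equality. It covers partially observed multivariable plants, every tail exponent, and any correlation between the two receivers within a slot.
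2. We attain it with a keyless scheme whose check bits are public quadratic forms of the acknowledged packets.
3. We prove a converse that allows nonlinear randomised policies, watermarks and any finite key. It also shows that the eavesdropper's uncertainty about the delivered packets must diverge.
4. We obtain the window of admissible constant energies. Its end points are asymptotically sharp for large packets.

### C. Organisation of the Paper

Section II sets up the model and Section III describes the scheme. Section IV states the results, Section V evaluates them on an example, and Section VI lists open questions. All proofs are in the Appendix.

### D. Notation

Logarithms are binary, except for $\ln$. We write $|\cdot|$ for the Euclidean norm, $\rho(A)$ for the spectral radius and $\lfloor\cdot\rceil$ for coordinatewise rounding. Entropy and mutual information are $H$ and $I$. The attack-free law is $\mathbb P_0$. The positive constants $\kappa$ and $c$ may change from line to line. They never depend on time indices, window lengths, the level $\xi$ or the attack.

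## II. PRELIMINARIES: SYSTEM AND THREAT MODELS

### A. Plant Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad u_0=0.$$

**Assumption 1 (Plant).** The vectors $x_0$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are independent centred Gaussians, with $\Sigma_v\succ0$. The pairs $(A,B)$ and $(A,\Sigma_w^{1/2})$ are stabilisable, $(A,C)$ is detectable, and $\rho(A)>1$.

Let $a_1\ge\dots\ge a_\nu\ge0$ be the values $\log|\lambda|$ over the eigenvalues with $|\lambda|\ge1$, counted with multiplicity. Put $h=a_1+\dots+a_\nu$.

We use real coordinates in which $A$ is block diagonal. There is one block for each distinct modulus that is at least one, in decreasing order, followed by a stable block. Thus coordinate $i\le\nu$ lies in a block of modulus $2^{a_i}$.

### B. Lossy Channel Model

In slot $t\ge1$ the sensor sends a packet $z_t\in\{0,1\}^R$. The controller receives it if $\delta^u_t=1$, and the eavesdropper receives it if $\delta^e_t=1$. The value $\delta^u_t$ is then acknowledged reliably and publicly.

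**Assumption 2 (Reception processes).** The pairs $(\delta^u_t,\delta^e_t)$ are i.i.d. over time and independent of the plant noises, the key and all private randomisation. Also $\mathbb P(\delta_t^u=1)>0$.

Write
$$\alpha=\mathbb P(\delta^u_t=1),\quad \beta=\mathbb P(\delta^e_t=1),\quad p_c=\mathbb P(\delta^u_t=1,\delta^e_t=0),\quad \sigma=\beta+p_c.$$
Thus $\sigma$ is the probability that at least one receiver hears a packet. The mean time to a critical event, which measures confidentiality in [1], is $\mathbb E[t_c]=1/p_c$.

### C. Encoder, Controller and Detector

The sensor and the controller may share a secret key from a finite set, independent of the plant noises. The sensor chooses $z_t$ from its measurements $y_1,\dots,y_t$, the past acknowledgements and inputs, the key and private randomness.

After slot $t$, the controller produces an output $o_t$, consisting of $u_t$ and a decision whether to raise the alarm. It draws $o_t$ from an arbitrary stochastic kernel, given the key, the received packets, $\delta^u_1,\dots,\delta^u_t$ and its earlier outputs. This covers privately randomised controllers, including watermarks with memory.

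These rules form a *scheme*. The alarm time is $T\le\infty$. By convention, packets and inputs are zero after the alarm.

### D. Eavesdropping Model

The adversary knows the scheme and has unlimited computing power. Its view $\mathcal E_t$ after slot $t$ consists of $(\delta^u_s,\delta^e_s,o_s)_{s\le t}$ and the packets it has overheard.

### E. Attack Model

The adversary only listens before slot $t_a$. In each slot $t\ge t_a$ it may leave the packet alone or replace it by any word. Its choice may depend on $\mathcal E_{t-1}$, on private randomness, on $\delta^e_t$, and on $z_t$ if $\delta^e_t=1$. Doing nothing is an admissible attack.

As in [1], a forged packet arrives exactly when $\delta^u_t=1$. Acknowledgements and inputs cannot be modified.

## III. PROPOSED DEFENCE MECHANISMS

Fix an exponent $\eta>0$, a small $\varepsilon>0$ and a large integer $m$. Put $r_i=a_i+2\varepsilon$ for $1\le i\le\nu$, and $r_0=r_1$. A packet carries three kinds of bits. Data bits describe the state, filler bits create a secret, and check bits prove knowledge of that secret.

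### A. Observation Encoding and Control

Write $x_t=x^f_t+x^c_t$, where $x^c_t$ is the response to the inputs and $x^f_{t+1}=Ax^f_t+w_t$ with $x_0^f=x_0$. The sensor reproduces the inputs from its acknowledged packets and subtracts $Cx^c_t$ from $y_t$. It runs the Kalman filter for $x^f_t$, with estimate $\bar x_t$ and $\bar x_0=0$.

On each block $A_*$ of modulus at least one, it forms
$$q_j=\lfloor\bar x_{jm}\rceil,\qquad d_j=q_j-\lfloor A_*^mq_{j-1}\rceil.\tag{1}$$
Coordinate $i$ of $d_j$ is written as a Golomb–Rice codeword. This consists of a sign bit, the $\ell_i=\lceil(a_i+\varepsilon)m\rceil$ lowest bits of the absolute value, and the remaining quotient in unary with a terminating bit.

These codewords form *stream* $i$. Codeword $j$ begins directly after position $\max\{e_{j-1},\lceil r_ijm\rceil\}$, where $e_{j-1}$ is the last position of the preceding codeword and $e_0=0$. Gaps are padded with zeros, which the parser skips. The sensor knows all positions up to $r_it$ at time $t$, and every bit string can be parsed.

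For each block, let $J$ be the largest index such that codewords $1,\dots,J$ of all its streams have arrived. The controller estimates that block of $x^f_t$ by $A_*^{t-Jm}q_J$, and the stable block by zero. Call the result $\hat x^f_t$. It applies $u_t=L(\hat x^f_t+x^c_t)$, where $\rho(A+BL)<1$. With or without an attack, until the alarm,
$$x_{t+1}=(A+BL)x_t-BL(x^f_t-\hat x^f_t)+w_t.\tag{2}$$

### B. Defence Against Eavesdropping: Packet Assembly

Both ends keep counters $Q_0,\dots,Q_\nu$, initially zero. The first packet contains only filler. At the end of every slot, each $Q_i$ increases by $r_i$. If the packet was received, the next packet is then assembled by repeating the following step $R$ times.

- If all counters are below $1$, append a filler position.
- Otherwise select a largest counter, breaking ties by index. If it is $Q_0$, append a check bit and decrease $Q_0$ by $1/\eta$. If it is $Q_i$ with $i\ge1$, append the next bit of stream $i$ and decrease $Q_i$ by $1$.

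Let $Q_i(t)$ be the value at the end of slot $t$. The counters and the packet layout depend only on the acknowledgements.

A packet is repeated until it is received. Its data and check bits stay fixed, but its filler positions get *fresh uniform bits in every copy*. A critical event therefore always hides the delivered filler.

### C. Defence Against Packet Replacement

Let $\mathsf h\in\mathbb F_2^{R(n-1)}$ be the concatenation of the first $n-1$ acknowledged packets. A check bit in position $l$ of packet $n$ equals
$$\mathsf h^\top G_{n,l}\,\mathsf h\in\mathbb F_2.\tag{3}$$
The binary matrices $G_{n,l}$ are public. They are drawn once, independently and uniformly, and then fixed. The controller evaluates (3) on the packets it has received and raises the alarm at the first mismatch.

## IV. STATISTICAL PERFORMANCE ANALYSIS

### A. Performance Against Attacks

We judge detection by how far the state can move before the alarm.

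**Definition 1 (Secure stabilisation).** The *risk* of a scheme at level $\xi$ is
$$\mathcal R(\xi)=\limsup_{t_a\to\infty}\ \sup_{t\ge t_a}\ \sup_{\text{attacks from }t_a}\mathbb P(|x_t|>\xi,\ T\ge t).$$
The scheme is *$\eta$-secure* if $\mathbb P_0(T=\infty)>0$ and $\sup_{\xi>0}\xi^\eta\mathcal R(\xi)<\infty$.

The null attack is included, so this also requires nominal stability. The case $\eta=2$ is the tail counterpart of mean-square stability. Some passive period is unavoidable without a key, since an adversary active from slot 1 can simulate both plant and sensor.

For $0\le j\le\nu$, put $\bar a_j=(\eta a_1+a_1+\dots+a_j)/(\eta+j)$. Define
$$R_{\rm loss}=\max_{1\le j\le\nu}\ \frac{\eta+j}{\eta}\,\log\frac{\alpha}{2^{-\eta\bar a_j}-(1-\alpha)},\tag{4}$$
$$R_{\rm sec}=\frac h\alpha+\eta\log\rho(A)\left(\frac1\alpha+\frac1{p_c}-\frac1\sigma\right),\tag{5}$$
$$R^*=\max\{R_{\rm loss},R_{\rm sec}\}.$$
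Here $R_{\rm loss}=\infty$ if $(1-\alpha)\rho(A)^\eta\ge1$, and $R_{\rm sec}=\infty$ if $p_c=0$.

**Theorem 1 (Achievability).** *Let Assumptions 1–2 hold, let $\eta>0$, and let $R>R^*$. Choose $\varepsilon$ small enough and then $m$ large enough. For almost every choice of the matrices $G_{n,l}$, the keyless scheme of Section III never raises a false alarm and satisfies*
$$\mathbb P(|x_t|>\xi,\ T\ge t)\le\kappa\,\xi^{-\eta}+\kappa\,e^{-c\sqrt{t_a}}\tag{6}$$
*for all $\xi>0$, all $t\ge t_a\ge1$ and every attack from $t_a$. In particular, it is $\eta$-secure.*

*Proof.* See Appendix A.

**Theorem 2 (Converse).** *Let Assumptions 1–2 hold and let $\eta>0$. If $R<R^*$, no scheme is $\eta$-secure. If $R<R_{\rm loss}$, this remains true with an unlimited key and an adversary that overhears nothing.*

*Proof.* See Appendix B.

**Remark 1 (The loss term).** The inequality $R>R_{\rm loss}$ is equivalent to
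$$2^{\eta\bar a_j}\left(1-\alpha+\alpha2^{-\eta R/(\eta+j)}\right)<1,\qquad1\le j\le\nu.\tag{7}$$
For $\eta=2$, these have the form of the attack-free volume conditions of [11], written for $\operatorname{diag}(\rho(A),\rho(A),A)$. The forger therefore costs as much as two extra copies of the most unstable mode. For a scalar plant, $R_{\rm loss}$ is then exactly three times the attack-free threshold.

**Remark 2 (The secrecy term).** For independent receivers, the bracket in (5) equals $1/C_s$, where $C_s$ is the secret-message capacity in [19, Corollary 1]. The link must carry $h$ public bits and $\eta\log\rho(A)$ secret bits per slot. The two terms of $R^*$ do not add, because the secret can be accumulated while the queues are short.

### B. Performance Against Eavesdropping

A stabilised state cannot be hidden with diverging error from an optimal eavesdropper, since the estimate zero already has error $|x_t|$. What must diverge is a different quantity. Let $W_t$ consist of the key and the packets received through slot $t$. Put $\Phi_t=H(W_t\mid\mathcal E_t)$ under $\mathbb P_0$.

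**Theorem 3 (Detectability requires confidentiality).** *Under Assumptions 1–2, every scheme that is $\eta$-secure for some $\eta>0$ has $\Phi_t\to\infty$.*

*Proof.* See Appendix C.

### C. Dependence on Transmission Energy

Following [1], let the receivers be independent, with $\alpha=1-e^{-g_uE}$ and $\beta=1-e^{-g_eE}$. Here $E$ is a constant energy and $g_u,g_e>0$ are fixed gains.

**Corollary 1 (Energy window).** *Under Assumptions 1–2, an $\eta$-secure scheme can exist only if $\mathbb E[t_c]\le R/(\eta\log\rho(A))$ and*
$$\frac{\eta\ln\rho(A)}{g_u}<E\le\frac1{g_e}\ln\frac{R}{\eta\log\rho(A)}.\tag{8}$$
*Conversely, fix $\gamma>0$. For all large $R$, every energy in this interval at distance at least $\gamma$ from both ends admits an $\eta$-secure keyless scheme.*

*Proof.* See Appendix C.

In [1], more energy helps detection because the attacker ignores what is overheard. Once the adversaries cooperate, a long wait for critical events harms detection as well as confidentiality.

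## V. NUMERICAL RESULTS

We evaluate (4) and (5) for a scalar plant with $A=2$, $\eta=2$ and $g_u=g_e=1$, at the arrival probabilities used in [1]. No simulation is involved. The last three columns are in bits per packet.

| $E$ | $\alpha=\beta$ | $\mathbb E[t_c]$ | No attack [11] | $R_{\rm loss}$ | $R_{\rm sec}$ |
|---|---|---|---|---|---|
| 1.43 | 0.76 | 5.48 | 3.12 | 9.37 | 12.79 |
| 1.61 | 0.80 | 6.25 | 2.00 | 6.00 | 14.17 |
| 1.90 | 0.85 | 7.84 | 1.54 | 4.63 | 17.17 |
| 2.30 | 0.90 | 11.11 | 1.29 | 3.88 | 23.54 |
| 3.00 | 0.95 | 21.05 | 1.12 | 3.37 | 43.26 |

With 16-bit packets, the feasible energies are approximately $1.39<E<1.80$. The lower end is set by $R_{\rm loss}$ and the upper end by $R_{\rm sec}$.

## VI. CONCLUSIONS

Packet losses can replace a pre-shared key in protecting an unstable loop from a forging eavesdropper. For i.i.d. losses and a long passive period, the price is $\max\{R_{\rm loss},R_{\rm sec}\}$ bits per packet. Neither an overheard watermark nor a finite key lowers it.

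The case $R=R^*$ remains open. So do adaptive energy, forged acknowledgements and bounded memory; our scheme stores its whole history. Definition 1 also excludes detectors that eventually raise a false alarm with probability one, such as a CUSUM test with finite average run length.

## VII. APPENDIX

### A. Proof of Theorem 1

Since $R>R^*$, we can choose $\varepsilon$ so that
$$\varphi_j:=2^{\eta(\bar a_j+2\varepsilon)}\left(1-\alpha+\alpha2^{-\eta R/(\eta+j)}\right)<1,\qquad0\le j\le\nu,\tag{A.1}$$
$$\mu:=\frac{p_c}\alpha\Big(\alpha R-\eta r_0-\sum_{i=1}^\nu r_i\Big)-\frac\beta\sigma\,\eta r_0>0.\tag{A.2}$$
For (A.1), use (7) and $\varphi_0\le\varphi_1$. For (A.2), use $1/p_c-1/\sigma=\beta/(\sigma p_c)$.

Without an attack the two histories agree, so there is no false alarm. Let $S$ be the first slot in which the controller receives a packet different from the one sent. Let $x^{\rm nom}$ be the attack-free state with the same noises and losses.

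**Lemma 1 (Counters).** *Let $b=\max\{1,1/\eta\}$. At every step, $-b\le Q_i\le Q_l+b$ for $l\le i$. Moreover, $\sup_t\mathbb E\,2^{\eta Q_0(t)}<\infty$.*

*Proof.* A counter decreases only when it is largest and at least $1$, and then by at most $b$. Arrivals do not increase $Q_i-Q_l$, because $r_i\le r_l$. This proves the first claim.

Put $\bar Q_j=(\eta Q_0+Q_1+\dots+Q_j)/(\eta+j)$ for $j\le\nu$, and $\bar Q_{\nu+1}=0$. There are three cases in slot $t$.

- The packet is lost, or all $R$ steps serve counters $0,\dots,j$. Then
$$\bar Q_j(t)=\bar Q_j(t-1)+\bar a_j+2\varepsilon-R\delta^u_t/(\eta+j).$$
- Some step serves a counter $i>j$. Just before it, $Q_{j+1}\ge Q_i-b\ge\bar Q_j-b$. Hence $Q_{j+1}(t)\ge\bar Q_j(t)-R-b$. Since $\bar Q_{j+1}$ is a convex combination of $\bar Q_j$ and $Q_{j+1}$, we get $\bar Q_j(t)\le\bar Q_{j+1}(t)+R+b$.
- Some step appends filler. Then $\bar Q_j(t)<1$, and the last inequality holds again.

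Therefore
$$\mathbb E\,2^{\eta\bar Q_j(t)}\le\varphi_j\,\mathbb E\,2^{\eta\bar Q_j(t-1)}+2^{\eta(R+b)}\,\mathbb E\,2^{\eta\bar Q_{j+1}(t)}.$$
By (A.1) and downward induction on $j$, all these expectations are bounded in $t$. Finally, $\bar Q_0=Q_0$. ∎

In the attack-free run, let $J_i(t)$ be the number of complete codewords of stream $i$ received through slot $t$. Put
$$\Lambda_t=\max_{1\le i\le\nu}2^{r_i(t-mJ_i(t))}.$$

**Lemma 2 (State bounds).** *For $m$ large enough:*

1. $\mathbb E[\Lambda_t^{2\eta}\mid\delta^u]\le\kappa2^{2\eta Q_0(t)}$, *where $\delta^u$ is the whole reception sequence.*
2. $\sup_t\mathbb E|x^{\rm nom}_t|^\eta<\infty$.
3. *On $\{S=s,\ T\ge t\}$ with $t>s$, we have* $|x_t-x^{\rm nom}_t|\le\kappa2^{(a_1+\varepsilon)(t-s)}\Lambda_{s-1}$.

*Proof.* A block of modulus $2^a$ satisfies $\|A_*^k\|\le\kappa2^{(a+\varepsilon/2)k}$. In the attack-free run, the increments $\omega_t=\bar x_t-A\bar x_{t-1}$ are independent centred Gaussians, independent of $\delta^u$. By detectability, they and the errors $x^f_t-\bar x_t$ have bounded covariances.

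*Part 1.* Fix stream $i$. By (1), coordinate $i$ of $d_j$ has modulus at most $\kappa_02^{(a_i+\varepsilon/2)m}(1+|\chi_j|)$. Here $\kappa_0$ does not depend on $m$, and the $\chi_j$ are independent centred Gaussians of variance at most one. For large $m$, codeword $j$ thus has length at most $r_im+4+|\chi_j|-\varepsilon m$. Unrolling the placement rule gives
$$e_j-r_i(j+1)m\le1+\max_{1\le l\le j}\sum_{n=l}^j(4+|\chi_n|-\varepsilon m).$$
Take $m$ so large that $\mathbb E\,2^{3\eta(4+|\chi_n|-\varepsilon m)}\le1/2$. Bounding the maximum of the exponentials by their sum gives $\mathbb E\,2^{3\eta(e_j-r_i(j+1)m)}\le2^{3\eta}$.

At least $r_it-Q_i(t)-R$ positions have arrived through slot $t$. If $J_i(t)=j$, then $e_{j+1}$ exceeds this number. By Markov's inequality,
$$\mathbb P(J_i(t)=j\mid\delta^u)\le\min\{1,\ \kappa2^{-3\eta(r_i(t-jm)-Q_i(t))}\}.$$
Multiply by $2^{2\eta r_i(t-jm)}$ and sum over $j$. The two resulting geometric series total at most $\kappa2^{2\eta Q_i(t)}$. Now use $Q_i\le Q_0+b$ and sum over $i$.

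*Part 2.* On a block with current index $J$,
$$x^f_t-\hat x^f_t=(x^f_t-\bar x_t)+\sum_{k=0}^{t-Jm-1}A_*^k\omega_{t-k}+A_*^{t-Jm}(\bar x_{Jm}-q_J).$$
Hence $|x^f_t-\hat x^f_t|\le\kappa\Lambda_t\Xi_t$, where
$$\Xi_t=1+|x^f_t-\bar x_t|+|\text{stable block of }x^f_t|+\sum_{k=0}^{t-1}2^{-\varepsilon k}|\omega_{t-k}|.$$
The variable $\Xi_t$ is independent of $\delta^u$, and each of its moments is bounded in $t$. Conditional Cauchy–Schwarz, Part 1 and Lemma 1 give
$$\mathbb E|x^f_t-\hat x^f_t|^\eta\le\kappa\,\mathbb E\,2^{\eta Q_0(t)}\le\kappa.$$
The claim follows from the stable recursion (2), using Minkowski's inequality if $\eta\ge1$ and subadditivity otherwise.

*Part 3.* Fix a block with modulus $2^a$ and stream rate $r$. Let $J$ be its index at slot $s-1$, which is the same in both runs. In either run, a later codeword received by slot $t'\ge s$ lies between positions $rJm$ and $rt'$. Because its quotient is unary, its value is at most $\kappa(t'-Jm)$ in modulus, whatever bits were received.

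By (1), each run's estimate at $t'$ therefore differs from $A_*^{t'-Jm}q_J$ by at most
$$\kappa(t'-Jm)2^{(a+\varepsilon/2)(t'-Jm)}\le\kappa2^{(a+\varepsilon)(t'-Jm)}\le\kappa2^{(a_1+\varepsilon)(t'-s)}\Lambda_{s-1}.$$
The process $x^f$ is the same in both runs. Subtract the two copies of (2) and sum over $s\le t'<t$. ∎

Let $N(s,t)$ be the number of check positions in the packets received in slots $s+1,\dots,t-1$. It depends only on $\delta^u$. All packets assembled in slots $s,\dots,t-1$, except the last, are among these. Thus
$$N(s,t)\ge\eta\,[\,r_0(t-s)+Q_0(s-1)-Q_0(t-1)\,]-R.\tag{A.3}$$

**Lemma 3 (Forgery).** *There is $c_1>0$ such that the following holds for almost every choice of the matrices, with $k_s=\lfloor c_1\sqrt s\rfloor$. For every attack, every $s<t\le s+k_s$, and every event $\mathcal D$ determined by $(x_0,w,v,\delta^u)$,*
$$\mathbb P(S=s,\ T\ge t,\ \mathcal D)\le\mathbb E[2^{-N(s,t)}\mathbf 1_{\mathcal D}]+\kappa e^{-cs}.$$

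*Proof. Step 1 (counting secret bits).* Consider the packets acknowledged before slot $s$. Let $F_s$ count their filler bits delivered at critical events. Let $D_s$ count the check bits of those packets of which the adversary heard at least one copy.

Suppose packet $n$ has $f_n$ filler bits and $c_n$ check bits. These numbers are fixed before its first transmission. The adversary misses the delivered copy with probability $p_c/\alpha$. It hears some copy with probability $\beta/\sigma$, as one sees from the first slot in which either receiver succeeds. The packet's contribution to $F_s-D_s$ is thus bounded by $R$ and has conditional mean $f_np_c/\alpha-c_n\beta/\sigma$.

By slot $s$, at most $\eta(r_0s+b)$ check bits and $s\sum_{i\ge1}r_i$ data bits have been placed. Apply Hoeffding's inequality to the number of receptions. Apply Azuma's inequality to the centred contributions, with a union bound over $n\le s$. By (A.2),
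$$\mathbb P(F_s-D_s<\mu s/2)\le\kappa e^{-cs}.\tag{A.4}$$

*Step 2 (guessing the history).* For now, regard the matrices as random and condition on all reception indicators. Let $n_s$ be the index of the packet sent in slot $s$. Let $\mathsf h$ consist of the first $n_s-1$ acknowledged packets of the attack-free run. Let $V$ consist of:

- $(x_0,w,v)$, the reception indicators and the adversary's private randomness;
- the matrices with $n\le n_s$, and all filler bits drawn after slot $s$;
- the packets overheard before slot $s$, and $z_s$, in the attack-free run.

The history $\mathsf h$ contains $F_s$ uniform filler bits that were never overheard. They are independent of all of $V$ except $D_s$ check bits and $z_s$. Hence the best average probability of guessing $\mathsf h$ from $V$ is
$$P_{\rm guess}\le2^{D_s+R-F_s}.$$

*Step 3 (extracting keys).* For $n>n_s$, write a history as $(\mathsf h,\mathsf g)$ and partition $G=G_{n,l}$ accordingly. Then (3) equals
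$$K_{n,l}\cdot(1,\mathsf g)+\mathsf g^\top G_{22}\mathsf g,\qquad K_{n,l}:=\big(\mathsf h^\top G_{11}\mathsf h,\ \mathsf h^\top(G_{12}+G_{21}^\top)\big).$$
Let $K$ collect these vectors for $n_s<n\le n_s+k_s$ and $l\le R$. For $\mathsf h\ne\mathsf h'$, the difference between the two values of $K$ is uniform. Indeed, $\mathsf h+\mathsf h'\ne0$, and this vector is also the diagonal of $\mathsf h\mathsf h^\top+\mathsf h'\mathsf h'^\top$. So $\mathsf h\mapsto K$ is a universal hash family whose seed is independent of $(\mathsf h,V)$. Its output length is at most $Rk_s(1+Rk_s)$, which is at most $\mu s/4$ for small $c_1$.

We use the leftover hash lemma [20, Lemma 2.4]. It states that an $\ell$-bit universal hash, jointly with its seed and the side information, is within total variation distance $\frac12\sqrt{2^\ell P_{\rm guess}}$ of an independent uniform string.

For fixed matrices, let $\theta_s$ be the total variation distance between $(V,K)$ and $(V,\text{an independent uniform string})$. Averaging over the reception indicators and using (A.4), the mean of $\theta_s$ over the matrices is at most $\kappa e^{-cs}$. Thus $\sum_se^{cs/2}\theta_s<\infty$ for almost every choice of the matrices. Fix such a choice.

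*Step 4 (passing the checks).* On $\{S=s\}$, the run before slot $s$ is the attack-free one. We may therefore ignore substitutions before $s$, which can only enlarge the event in the lemma. The resulting event is a function of $(V,K)$. At a cost of $\theta_s$, take $K$ uniform and independent of $V$.

After slot $s$, the sensor's suffix $\mathsf g$ and the controller's suffix $\mathsf g'$ differ. For packet $n$, both are determined by $V$ and the keys of earlier packets. The vectors $(1,\mathsf g)$ and $(1,\mathsf g')$ are linearly independent. Hence the check bits that the controller expects are independent and uniform, even given the past and all of the sensor's copies of packet $n$. The packet passes with conditional probability $2^{-c_n}$. Multiplying over packets gives $2^{-N(s,t)}$, and $\mathcal D$ is determined by $V$. ∎

*Conclusion.* If $S\ge t$, then $x_t=x^{\rm nom}_t$. By Lemma 2,
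$$\mathbb P(|x_t|>\xi,\ T\ge t)\le\kappa\xi^{-\eta}+\sum_{s=t_a}^{t-1}\mathbb P(S=s,\ T\ge t,\ \mathcal D_s),$$
where $\mathcal D_s=\{\kappa2^{(a_1+\varepsilon)(t-s)}\Lambda_{s-1}>\xi/2\}$.

Suppose $t\le s+k_s$. Markov's inequality conditional on $\delta^u$, Lemma 2(1) and (A.3) give
$$\begin{aligned}\mathbb E[2^{-N(s,t)}\mathbf 1_{\mathcal D_s}]&\le\kappa\xi^{-\eta}2^{\eta(a_1+\varepsilon)(t-s)}\,\mathbb E\,2^{\eta Q_0(s-1)-N(s,t)}\\&\le\kappa\xi^{-\eta}2^{-\eta\varepsilon(t-s)}\,\mathbb E\,2^{\eta Q_0(t-1)}.\end{aligned}$$
By Lemmas 1 and 3, the term with index $s$ is at most $\kappa\xi^{-\eta}2^{-\eta\varepsilon(t-s)}+\kappa e^{-cs}$.

Suppose instead $t>s+k_s$. The term is at most $\mathbb P(S=s,\ T\ge s+k_s)$. By Lemma 3, (A.3) and Lemma 1, this is at most $\kappa2^{-\eta r_0k_s}+\kappa e^{-cs}$. The bound is trivial if $k_s=0$.

Summing over $s$ proves (6). ∎

### B. Proof of Theorem 2

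Fix an $\eta$-secure scheme and put $\pi=\mathbb P_0(T=\infty)>0$. Consider the window of slots $t_0+1,\dots,t_0+k$, where $t_a=t_0+1$ and $k\ge\nu$. Write $\mathcal S=\{T>t_0+k\}$ and
$$x^+:=x_{t_0+k+1}=A^kx_{t_0+1}+\sum_{i=1}^kA^{k-i}Bu_{t_0+i}+\zeta,\qquad\zeta=\sum_{i=1}^kA^{k-i}w_{t_0+i}.$$
We always fix $k$ first and then take $t_0$ large. The bound $\kappa\xi^{-\eta}$ from Definition 1 then holds for any prescribed finite set of levels $\xi$, uniformly over attacks.

*Step 1 (spread of the noise).* Let $A_u$ and $\zeta_u$ be the restrictions to the first $\nu$ coordinates. By stabilisability, these coordinates are controllable from the noise. Hence
$$\operatorname{Cov}(\zeta_u)\succeq cA_u^{k-\nu}(A_u^{k-\nu})^\top.$$
By Weyl's inequality, the product of the $j$ largest singular values of a matrix is at least the product of its $j$ largest eigenvalue moduli. So the density of $\zeta_u$ is at most $\kappa2^{-kh}$. Projecting on the $j$ leading principal directions also gives
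$$\sup_z\mathbb P(|\zeta-z|\le\xi)\le\kappa\,\xi^j2^{-kh_j},\qquad h_j:=a_1+\dots+a_j.\tag{B.1}$$

Call an attack *blind* if it replaces every packet in the window without using the genuine packets of the window. Under a blind attack, $\zeta$ is independent of $x_{t_0+1}$, the inputs in the window and $\mathcal S$, jointly. Take $j=1$ and $\xi=c2^{ka_1}$ in (B.1), with $c$ small. Then $\mathbb P(|x^+|>\xi,\ \mathcal S)\ge\mathbb P(\mathcal S)/2$. Thus, for all large $t_0$, every blind attack has
$$\mathbb P(\mathcal S)\le\kappa2^{-\eta a_1k}.\tag{B.2}$$

*Step 2 (the bound $R\ge R_{\rm loss}$).* Let $\mathcal F$ be generated by the key, the run through slot $t_0$, the state $x_{t_0+1}$, the controller's random draws and the values of $\delta^u$ in the window. It is independent of $\zeta$.

Let $N$ be the number of receptions in the window. Given $\mathcal F$, the controller's outputs are functions of the received string in $\{0,1\}^{RN}$. Let $\Gamma$ be the number of strings for which $\mathcal S$ occurs. Sending uniform packets is a blind attack, so (B.2) gives
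$$\mathbb E[\Gamma2^{-RN}]\le\kappa2^{-\eta a_1k}.\tag{B.3}$$

Now consider the attack-free run. Let $\mathcal G=\{\mathbb P_0(\mathcal S\mid\mathcal F)\ge1/2\}$. On $\mathcal G$ we have $\Gamma\ge1$. Put $\varrho=c(2^{kh_j}/\Gamma)^{1/j}\le2^{ka_1}$. For small $c$, (B.1) and a union bound over the $\Gamma$ strings give $\mathbb P_0(\mathcal S,\ |x^+|\le\varrho\mid\mathcal F)\le1/4$. Hence
$$\mathbb E[\varrho^\eta\mathbf 1_{\mathcal G}]\le4\,\mathbb E_0\big[\min\{|x^+|,2^{ka_1}\}^\eta\mathbf 1_{\mathcal S}\big]\le\kappa k,$$
where the last step sums the tail bound over dyadic levels. Equivalently,
$$\mathbb E[\Gamma^{-\eta/j}\mathbf 1_{\mathcal G}]\le\kappa k\,2^{-\eta kh_j/j}.\tag{B.4}$$

On $\mathcal G$,
$$2^{-\eta RN/(\eta+j)}=(\Gamma2^{-RN})^{\eta/(\eta+j)}(\Gamma^{-\eta/j})^{j/(\eta+j)}.$$
Hölder's inequality with (B.3) and (B.4) yields
$$\mathbb E[2^{-\eta RN/(\eta+j)}\mathbf 1_{\mathcal G}]\le\kappa k\,2^{-\eta k\bar a_j}.$$
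The event $\{T>t_0\}\setminus\mathcal G$ has probability at most $2\,\mathbb P_0(t_0<T\le t_0+k)$, which tends to zero. Also $N$ is binomial and independent of $\{T>t_0\}$. Letting $t_0\to\infty$,
$$\pi\left(1-\alpha+\alpha2^{-\eta R/(\eta+j)}\right)^k\le\kappa k\,2^{-\eta k\bar a_j}.$$
Take $k$th roots and let $k\to\infty$. This gives (7) with $\le$, so $R\ge R_{\rm loss}$. Neither finiteness of the key nor eavesdropping was used.

*Step 3 (choice of the window).* We turn to $R_{\rm sec}$. Since the key is finite, $0\le\Phi_t<\infty$. For each $k$ there are therefore arbitrarily large $t_0$ with
$$\Phi_{t_0+k}\ge\Phi_{t_0}-1.\tag{B.5}$$
Choose one so large that (B.2) holds, the tail bound holds at level $k$, and $\mathbb P_0(t_0<T<\infty)\le1/k$. Below, $o(\cdot)$ refers to $k\to\infty$.

All information quantities from now on are computed under $\mathbb P_0$ and are *conditioned on* $\mathcal E_{t_0}$. Put $W=W_{t_0}$. For slot $t_0+i$, write $X_i$ for the packet, $\delta_i$ for the pair of reception indicators and $o_i$ for the controller's output. Over the first $i$ slots of the window, let $Y^i$ be the packets received by the controller, $Z^i$ those overheard, and $O^i=(\delta_l,o_l)_{l\le i}$.

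*Step 4 (what the inputs reveal).* Let $M$ be the rounding of the first $\nu$ coordinates of $A^kx_{t_0+1}+\zeta$. Set $M=*$ instead if $T\le t_0$, or if some coordinate $i$ exceeds $k^{\nu+1}2^{a_ik}$ in modulus. Then $M$ takes at most $2^{kh+o(k)}$ values.

A block of modulus $2^a$ has $\|A_*^k\|\le\kappa k^{\nu-1}2^{ak}$. The tail bound for $x_{t_0+1}$ at level $k$ and Gaussian tails for $\zeta$ thus give $\mathbb P_0(M\ne*)\to\pi$.

Since $\mathcal E_{t_0}$ shows whether $T\le t_0$, we have $H(M)\le\pi kh+o(k)$. Given $(\mathcal E_{t_0},W,x_{t_0+1})$, each value other than $*$ has probability at most $\kappa2^{-kh}$, by Step 1. Hence
$$H(M\mid W)\ge\pi kh-o(k),\qquad I(W;M)=o(k).\tag{B.6}$$

Outside an event of probability $1/k+\kappa k^{-\eta}$, either $M=*$ or $|x^+|\le k$. In the second case, the inputs in the window confine $M$ to a list of $O(k^\nu)$ values. Fano's inequality for lists gives
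$$H(M\mid O^k)=o(k).\tag{B.7}$$

We use two independence facts. First, $\delta_i$ is independent of $M$, $X_i$ and all earlier variables, jointly. Second, $o_i$ is independent of $(M,Z^i)$ given $(W,Y^i,O^{i-1},\delta_i)$. The chain rule, (B.6) and (B.7) now give
$$\alpha\sum_{i=1}^kI(M;X_i\mid W,Y^{i-1},O^{i-1})=I(M;Y^k,O^k\mid W)\ge\pi kh-o(k).\tag{B.8}$$

*Step 5 (what detection requires).* Let the adversary draw packet $i$ from the attack-free conditional law of $X_i$ given $(\mathcal E_{t_0},Y^{i-1},O^{i-1})$. It knows these variables, because it supplied $Y^{i-1}$ itself. This attack is blind.

Compare the laws of $(\mathcal E_{t_0},W,Y^k,O^k)$ without and with this attack. Their sequential factorisations differ only in the kernels of the received packets. The divergence of the first from the second is therefore
$$\iota:=\alpha\sum_{i=1}^kI(W;X_i\mid Y^{i-1},O^{i-1}).$$
Data processing for the event $\mathcal S$ gives $\iota\ge\mathbb P_0(\mathcal S)\log(1/\mathbb P(\mathcal S))-1$. With (B.2) and the chain rule,
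$$I(W;Y^k,O^k)\ge\iota\ge\pi\eta a_1k-\kappa.\tag{B.9}$$

*Step 6 (renewing the secret).* Put $\mathcal C_i=(M,Z^{i-1},O^{i-1})$ and
$$\begin{aligned}\Psi_i&=H(W,Y^i\mid M,Z^i,O^i),&\mathsf f_i&=H(X_i\mid W,Y^{i-1},\mathcal C_i),\\ \mathsf p_i&=I(W;X_i\mid Y^{i-1},\mathcal C_i),&\mathsf u_i&=I(W;o_i\mid Y^i,M,Z^i,O^{i-1},\delta_i).\end{aligned}$$
Follow $\Psi$ through one slot.

- If neither receiver hears the packet, it is unchanged.
- If only the controller hears it, it grows by $\mathsf f_i$.
- If the adversary hears it, it falls by $I(W,Y^{i-1};X_i\mid\mathcal C_i)\ge\mathsf p_i$.

Publishing $o_i$ then lowers it by $I(W,Y^i;o_i\mid M,Z^i,O^{i-1},\delta_i)\ge\mathsf u_i$. Since $\beta\le\sigma$,
$$\Psi_i-\Psi_{i-1}\le p_c\mathsf f_i-\frac\beta\sigma(\sigma\mathsf p_i+\mathsf u_i).$$
By the chain rule, (B.6) and (B.9),
$$\sum_i(\sigma\mathsf p_i+\mathsf u_i)=I(W;Y^k,Z^k,O^k\mid M)\ge I(W;Y^k,O^k)-I(W;M)\ge\iota-o(k).$$
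Also $\Psi_0\le\Phi_{t_0}$ and $\Psi_k\ge\Phi_{t_0+k}-H(M\mid O^k)$. So (B.5) and (B.7) give $\Psi_k-\Psi_0\ge-o(k)$. Summing the increments,
$$p_c\sum_i\mathsf f_i\ge\frac\beta\sigma\,\iota-o(k).\tag{B.10}$$
If $p_c=0$, then $\beta=\sigma>0$, and (B.10) contradicts (B.9). Hence $p_c>0$.

*Step 7 (the bound $R\ge R_{\rm sec}$).* Packets are zero on $\{T\le t_0\}$. Therefore
$$\begin{aligned}(\pi+1/k)R&\ge H(X_i\mid Y^{i-1},O^{i-1})\\&\ge I(W;X_i\mid Y^{i-1},O^{i-1})+I(M;X_i\mid W,Y^{i-1},O^{i-1})+\mathsf f_i.\end{aligned}$$
Sum over $i$ and use (B.8)–(B.10):
$$\pi kR\ge\frac{\pi kh}\alpha+\pi\eta a_1k\left(\frac1\alpha+\frac\beta{\sigma p_c}\right)-o(k).$$
Dividing by $\pi k$ and letting $k\to\infty$ gives $R\ge R_{\rm sec}$. ∎

### C. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Inequality (B.9) uses only (B.2), so for each $k$ it holds for all large $t_0$. Its left side is at most $\Phi_{t_0}$. Hence $\liminf_t\Phi_t\ge\pi\eta a_1k-\kappa$ for every $k$. ∎

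*Corollary 1.* By Theorem 2, $R_{\rm loss}$ must be finite. This is the left inequality in (8). Since $\sigma\ge\alpha$ and $p_c=\alpha e^{-g_eE}$,
$$R\ge R_{\rm sec}\ge\frac{\eta a_1}{p_c}\ge\eta a_1e^{g_eE}.$$
This gives the bound on $\mathbb E[t_c]$ and the right inequality.

For the converse statement, consider energies at least $\gamma$ above the left end. On this range $R_{\rm loss}$ and $1/\alpha$ are bounded, and
$$R_{\rm sec}\le\kappa+\eta a_1e^{g_eE}/\alpha.$$
If $\alpha<e^{-g_e\gamma/2}$, then $E$, and hence $R_{\rm sec}$, is bounded independently of $R$. Otherwise, being at least $\gamma$ below the right end gives $R_{\rm sec}\le\kappa+Re^{-g_e\gamma/2}$. In both cases $R>R^*$ for all large $R$, and Theorem 1 applies. ∎
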